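\documentclass[a4paper]{article}

\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{Randomly perturbed bilevel linear optimization admits\\ KKT-based reformulations with a small big M}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  The ``big M'' needed in the KKT-based reformulation of a bilevel
  linear optimization problem has polynomial encoding length but, in
  the worst case, exponential value. We ask whether exponential values
  survive a small random perturbation of the data. If the leader's
  variables are bounded, then with high probability a big M of
  polynomial \emph{value} solves the decision version exactly, and the
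  optimization version up to an inverse polynomial additive error.
  This holds for arbitrary coupling constraints and without a Slater
  condition. In the absence of coupling constraints, a big M of
  subpolynomial encoding length retains the exact optimal solution.
  In contrast, exponential values remain necessary if all feasible
  solutions are to be retained, or if the leader's variables are
  unbounded.
\end{abstract}

\section{Introduction}

We study optimistic bilevel linear optimization problems with leader
variables~$x\in\R^n$, follower variables~$y\in\R^m$, and~$r$ lower
level constraints, where~$n,m,r\ge1$:
\begin{equation}\label{blp}\tag{BLP}
\begin{array}{ll}
  \min & c^\top x+d^\top y\\
  \textnormal{~s.t.} & Ax+By \le a\\
  & y \in \text{argmin}\;\{ q^\top \bar y\mid Tx+W\bar y\ge h\}\;.
\end{array}
\end{equation}
Upper level constraints involving~$y$ are called \emph{coupling
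constraints}. We abbreviate $z:=(x,y)$ and $f:=(c,d)$, and we
write~$s(z):=Tx+Wy-h$ for the lower level slacks. The response~$y$ is
optimal for~$x$ if and only if some multiplier~$\lambda$ satisfies
\begin{equation}\label{kkt}\tag{KKT}
  s(z)\ge 0,\quad \lambda\ge 0,\quad W^\top\lambda=q,\quad \lambda^\top s(z)=0\;.
\end{equation}
Linearizing the last equation as in~\cite{fortuny} yields the
mixed-integer problem
\begin{equation}\label{mip}\tag{BLP-$M$}
\begin{array}{ll}
  \min & f^\top z\\
  \textnormal{~s.t.} & Ax+By \le a,~W^\top\lambda=q,~\zeta\in\{0,1\}^r\\
  & 0\le s(z)\le M(\one-\zeta),~0\le\lambda\le M\zeta\;.
\end{array}
\end{equation}
Let~$v$ and~$v_M$ be the optimal values of~\eqref{blp}
and~\eqref{mip}, with value~$\infty$ in case of infeasibility.
Then~$v\le v_M$, and we call~$M$ \emph{bilevel-correct} if equality
holds.

Pineda and Morales~\cite{pineda} show that the usual tuning of~$M$ by
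trial and error can fail. Kleinert et al.~\cite{kleinert} prove that
two natural criteria for the choice of~$M$ are hard to verify, both of
which require that the relevant multipliers are preserved for
\emph{all} decisions of the leader. Buchheim~\cite{buchheim} shows that
a bilevel-correct~$M$ can nevertheless be computed in polynomial time,
by bounding the solutions associated with all lower level bases. The
resulting number is exponentially large, and he points out that this
is unavoidable already for single-level problems.

For single-level problems, however, such examples are fragile. In the
smoothed model of Spielman and Teng~\cite{spielman}, where small
Gaussian noise is added to arbitrary data, Dunagan et
al.~\cite{dunagan} show that the condition number of a linear program
is polynomial with high probability. The same then holds for its
optimal primal and dual solutions~\cite{renegar}. This suggests the
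following question, which to our knowledge has not been considered:
\emph{is the exponential value of~$M$ equally fragile, or does the
bilevel structure make it robust?} The single-level result does not
settle this. It applies to each fixed~$x$, whereas the leader
chooses~$x$ after seeing the noise and can reach exponentially many
bases, some of which are extremely ill-conditioned. Beier and
V\"ocking~\cite{beier} control a similar selection effect in binary
optimization, but their argument needs a fixed set of well-separated
solutions.

We use the following model. In a \emph{random instance}
of~\eqref{blp}, the entries of~$f,q,T,W,h$ are independent Gaussians
with arbitrary means in~$[-1,1]$ and standard
deviation~$\sigma\in(0,1]$. The upper level constraints are not
perturbed. Their number and their coefficients are arbitrary, so that
they may include equations; we only require that they
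imply~$x\in[-1,1]^n$. The lower level problem may be infeasible or
unbounded. It is written with inequalities, as in~\cite{spielman},
and not in the standard form of~\cite{buchheim}; our results refer to
perturbations of this form. We set~$N:=n+m+r$.

In Section~\ref{sec_poly}, we show that~$M=(N/\sigma\delta)^{O(1)}$
suffices, with probability~$1-\delta$, to decide whether~$v\le\alpha$
for a given~$\alpha$, and to obtain a feasible solution of~\eqref{blp}
of value at most~$v+\delta$. In Section~\ref{sec_exact}, we show that
for~$B=0$ an~$M$ of encoding
length~$2^{O(1+\sqrt{\log r})}\log(N/\sigma\delta)$ is bilevel-correct
with probability~$1-\delta$. The first factor is~$r^{o(1)}$, whereas
the worst case requires~$\Omega(r)$ bits. Finally, we show that
neither result can be obtained by bounding all bases, and that the
bound on~$x$ cannot be dropped from the approximation result
(Section~\ref{sec_exp}).

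\section{Polynomial bounds for the decision version}\label{sec_poly}

We begin with the following problem, whose membership in NP for
rational data is shown in~\cite{buchheim}.

\medskip

\underline{Decision version of~\eqref{blp}}\\[-4ex]
\begin{tabbing}
  Given: \, \= An instance of~\eqref{blp} and a threshold~$\alpha$.\\[1ex]
  Task: \> Decide whether~$v\le\alpha$.
\end{tabbing}
The reformulation gives the wrong answer exactly
if~$v\le\alpha<v_M$. Throughout, $\eta$ denotes a number
with~$0<\eta\le\sigma/N$, so that~$\eta\le1/3$
and~$N\le N/\sigma\le1/\eta$. All constants hidden in~$O(\cdot)$ are
absolute, and we do not optimize exponents. Norms without index are
Euclidean. We use three standard facts about a Gaussian vector with
covariance matrix~$\sigma^2I$: orthogonal components are independent;
the component along a unit vector has density at most~$1/\sigma$; and
a translation by~$w$ changes the probability of any event by at
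most~$\|w\|/\sigma$.

The primal variables are easy to bound. Call an instance
\emph{$\eta$-regular} if all entries of~$f,q,T,W,h$ have absolute value
at most~$\eta^{-2}$ and every optimal response~$y$ to
every~$x\in[-1,1]^n$ satisfies~$\|y\|_\infty\le\eta^{-11}$. In this
case, all feasible solutions of~\eqref{blp} satisfy
\begin{equation}\label{eq_reg}
  |f^\top z|\le\eta^{-14}\quad\text{and}\quad\|s(z)\|_\infty\le\eta^{-14}\;.
\end{equation}
The next lemma is a simple variant of the condition number estimates
in~\cite{dunagan}.

\begin{lemma}\label{lem_reg}
  A random instance is $\eta$-regular with probability~$1-O(\eta)$.
\end{lemma}
\begin{proof}
  There are at most~$N^2$ random entries, each with second moment at
  most~$2$. So the first condition fails with probability at
  most~$2N^2\eta^4\le2\eta^2$.

  Let~$P\subseteq\R^m$ be the convex hull of at most~$N$ independent
  Gaussian vectors with covariance matrix~$\sigma^2I$, and
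  let~$\rho:=\eta^3$. We claim that, with probability~$1-O(\eta)$,
  either~$P$ contains all points~$\pm\rho e_j$ or~$P$ is disjoint
  from~$[-\rho,\rho]^m$. Set~$P_0:=P$
  and~$P_j:=P_{j-1}+[-\rho,\rho]e_j$. If both alternatives fail, then
  for some~$j$ we have either~$0\in P$
  and~$[-\rho,\rho]e_j\not\subseteq P$, or~$0\in P_j\setminus P_{j-1}$.
  Consider the $j$-th coordinate of the average of the vectors, which
  has standard deviation at least~$\sigma/\sqrt N$, and fix all
  components orthogonal to it. Changing this coordinate translates~$P$
  along~$e_j$. By convexity, each of the two events confines it to two
  intervals of length~$\rho$. The total probability is thus at
  most~$4m\rho\sqrt N/\sigma\le4\eta$.

  Apply the claim to the convex hull~$P$ of the rows of~$W$ and to the
  convex hull~$P'$ of these rows and~$-q$. Let~$y$ be an optimal
  response to~$x$. As~$\|h-Tx\|_\infty\le\eta^{-3}$, we
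  have~$Wy\ge-\eta^{-3}\one$. If~$P$ contains all~$\pm\rho e_j$, taking
  convex combinations gives~$\rho|y_j|\le\eta^{-3}$. Otherwise,
  separation yields~$\omega$ with~$\|\omega\|_1=1$
  and~$W\omega\ge\rho\one$. Then~$\eta^{-6}\omega$ is feasible for the
  follower, so that~$-q^\top y\ge-\eta^{-8}$. Dual feasibility
  implies~$0\in P'$. Hence~$P'$ contains all~$\pm\rho e_j$, and we
  obtain~$\rho|y_j|\le\eta^{-8}$.
\end{proof}
Letting~$\eta\to0$, we see that the feasible set of a random instance,
being a finite union of polyhedra, is almost surely compact.

For the multipliers, no such uniform bound exists; see
Theorem~\ref{theo_all}. The idea of the following proof is to deform
the instance instead. We contract the polyhedron~$\{z\mid s(z)\ge0\}$
towards one of its interior points by a projective map that tilts all
rows of~$W$ towards~$q$. This preserves complementarity as well as any
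convex constraint satisfied by the center, and it makes the
multipliers of all existing solutions small almost immediately. So
large multipliers can only be needed for a short time after the first
solution has appeared. It remains to choose the centers such that
these deformations partition the space of instances.

\begin{lemma}\label{lem_key}
  Let~$q$, $T$, and a non-empty polytope~$Q\subseteq\R^{n+m}$ be fixed,
  and let~$W$ and~$h$ be random as above. Let~$L\ge1$ be an upper bound
  on~$\|q\|$ and on~$\max_{z\in Q}|q^\top y|$, and let~$S\ge\sigma\sqrt r$
  be an upper bound on~$\E\max_{z\in Q}\|s(z)\|$. For~$M\ge2$, the
  probability that~\eqref{kkt} has a solution with~$z\in Q$, but none
  with~$z\in Q$ and~$\|\lambda\|_1\le M$, is
  $$O\Big(\frac{rLS\,\ln M}{\sigma^2M}\Big)\;.$$
\end{lemma}
\begin{proof}
  Set~$\kappa:=1/(2L)$, $\Delta:=1/(\kappa M)$,
  and~$\ell(z):=1-\kappa q^\top y$, so that~$\ell\ge1/2$ on~$Q$. From
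  the noise in each row of~$(W,-h)$, we split off the component
  along~$(-\kappa q^\top,1)$. This gives
  $$s(z)=s^0(z)+\ell(z)\,g,\qquad W=W^0-\kappa\, g q^\top,$$
  where~$g\in\R^r$ is independent of~$(s^0,W^0)$ and has independent
  centered Gaussian entries with standard
  deviation~$\tau:=\sigma(1+\kappa^2\|q\|^2)^{-1/2}\in[\sigma/2,\sigma]$.
  The set
  $$K:=\{-s^0(z)/\ell(z)\mid z\in Q\}$$
  is a projective image of~$Q$ and hence a polytope. By Jensen's
  inequality, $R:=\max_{p\in K}\|p\|$ satisfies~$\E R\le2S$. We now
  fix~$(s^0,W^0)$. If~$p\in K$ is the image of~$z$,
  then~$s(z)=\ell(z)(g-p)$. So~\eqref{kkt} with~$z\in Q$ is equivalent to
  \begin{equation}\label{eq_proj}
    p\in K,\quad p\le g,\quad\lambda\ge0,\quad
    (W^0-\kappa gq^\top)^\top\lambda=q,\quad\lambda^\top(g-p)=0\;.
  \end{equation}
  Call~$g$ \emph{bad} if~\eqref{eq_proj} is solvable, but not
  with~$\|\lambda\|_1\le M$.

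  We first consider a ray~$\{\bar p+\rho w\mid\rho>0\}$
  with~$\bar p\in K$ and~$w\ge\one$, and claim that its bad points have
  parameters~$\rho$ in an interval of length~$\Delta$. Indeed,
  let~$g_i=\bar p+\rho_iw$ for~$i=1,2$ with~$\rho_1-\rho_2\ge\Delta$, and
  let~$(p_1,\lambda)$ solve~\eqref{eq_proj} for~$g_1$.
  With~$t:=\rho_2/\rho_1$, the point~$p_2:=tp_1+(1-t)\bar p$ belongs
  to~$K$ and satisfies~$g_2-p_2=t(g_1-p_1)$. Moreover,
  $$(W^0-\kappa g_2q^\top)^\top\lambda=\big(1+\kappa(\rho_1-\rho_2)\,w^\top\lambda\big)\,q\;.$$
  After dividing~$\lambda$ by the factor on the right, we thus obtain a
  solution for~$g_2$ whose multiplier has $1$-norm at
  most~$1/(\kappa\Delta)=M$. This proves the claim.

  Next, let~$\rho(g):=\max_{p\in K}\min_i(g_i-p_i)$, which is
  non-negative for all bad~$g$. We partition the
  set~$\{g\mid\rho(g)>0\}$, up to a null set, into rays as above.
  If~$p^1,p^2,\dots$ are the vertices of~$K$ and~$\rho(g)\ge0$,
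  then~$\rho(g)$ is the value of the bounded linear program
  $$\textstyle\max\;\{\rho\mid\sum_j\mu_jp^j+\rho\one+u=g,~\sum_j\mu_j=1,~\mu,\rho,u\ge0\}\;.$$
  Its reduced costs do not depend on~$g$. We slightly change the
  objective such that, for all bases, all non-basic reduced costs
  become non-zero and no non-zero reduced cost changes its sign. The
  optimal solution is then unique, and it is still optimal for the
  original objective. To each dual feasible basis containing~$\rho$,
  assign the cell of all~$g$ for which all basic variables are
  positive. These cells are disjoint and cover~$\{g\mid\rho(g)>0\}$ up
  to finitely many hyperplanes. On a cell, the basic variables other
  than one of the~$\mu_j$ are affine coordinates.
  Substituting~$u=\rho u'$ yields
  $$\textstyle g=\bar p+\rho w\quad\text{with}\quad \bar p=\sum_j\mu_jp^j,\quad w=\one+u',\quad\rho=\rho(g)\;,$$
  where~$\rho$ ranges over~$(0,\infty)$ for fixed~$(\mu,u')$. The
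  Jacobian is a constant times~$\rho^k$, where~$k\ge0$ is the number of
  basic variables~$u_i$.

  Given the cell and~$(\mu,u')$, the density~$\varphi$ of~$\rho$ is thus
  proportional to~$\rho^k\exp(-\|\bar p+\rho w\|^2/2\tau^2)$.
  With~$Y:=\|g\|(\|g\|+R)$, it follows from~$w=(g-\bar p)/\rho$ that
  $$-\varphi'(\rho)\le\varphi(\rho)\,\frac{g^\top w}{\tau^2}\le\varphi(\rho)\,\frac{Y}{\tau^2\rho}\;.$$
  As~$\varphi$ vanishes at infinity, its supremum over~$[\Delta,\infty)$
  is at most the integral of the right hand side over this interval.
  Using the claim and averaging over all rays, we obtain
  \begin{equation}\label{eq_bad}
    \Pr[g\text{ is bad}]\le\Pr[0\le\rho(g)<\Delta]
    +\frac{\Delta}{\tau^2}\;\E\Big[\frac{Y}{\rho(g)}\,;\;\rho(g)\ge\Delta\Big]\;.
  \end{equation}

  Finally, write~$g=g^\perp+\xi\one/\sqrt r$ with~$g^\perp\perp\one$.
  Then~$\rho(g)=\rho(g^\perp)+\xi/\sqrt r$. Given~$g^\perp$, the density
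  of~$\rho(g)$ is therefore at most~$(\sqrt r/\tau)e^{-\xi^2/2\tau^2}$. So
  the first term in~\eqref{eq_bad} is at
  most~$\Delta\sqrt r/\tau=O(\Delta S/\sigma^2)$.
  Since~$|\xi|^je^{-\xi^2/2\tau^2}\le\tau^j$ for~$j=0,1,2$, we also have
  $$Ye^{-\xi^2/2\tau^2}\le Y':=(\|g^\perp\|+\tau)(\|g^\perp\|+\tau+R)\;.$$
  Treating~$\rho(g)>\tau$ and~$\Delta\le\rho(g)\le\tau$ separately and
  using~$\tau/\Delta\le M$, we can bound the expectation
  in~\eqref{eq_bad} by~$\E[Y]/\tau+(\sqrt r/\tau)\,\E[Y']\ln M$. After
  averaging over~$(s^0,W^0)$, both~$\E[Y]$ and~$\E[Y']$
  are~$O(\sigma\sqrt r\,S)$. The result follows with~$\Delta=2L/M$.
\end{proof}
If~$Q$ lies in the unit ball, $q$ and the rows of~$(T,\E W,\E h)$ have
norm at most one, and~$\sigma^2\le1/(m+1)$, then we can take~$L=1$
and~$S=2\sqrt r$. The bound becomes~$O(r^{3/2}\ln M/(\sigma^2M))$,
independently of the size of the upper level problem. The dependence
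on~$M$ in Lemma~\ref{lem_key} is optimal up to the logarithm:
let~$n=m=r=1$, $q=T=1$, $Q=[-1,1]^2$, and let~$W$ and~$h$ have mean
zero. Then the event in question occurs whenever~$|h|\le1$
and~$0<W<1/M$.

\begin{theorem}\label{theo_poly}
  Let~$M\ge\eta^{-47}$. Then a random instance satisfies
  \begin{itemize}
  \item[(a)] $\Pr[v\le\alpha<v_M]=O(\eta)$ for every~$\alpha\in\R$, and
  \item[(b)] $\Pr[v_M>v+\eta]=O(\eta)$.
  \end{itemize}
\end{theorem}
\begin{proof}
  Fix~$f,q,T$ with entries of absolute value at most~$\eta^{-2}$, and
  consider the polytope
  $$Q_\alpha:=\{z\mid Ax+By\le a,~f^\top z\le\alpha,~\|y\|_\infty\le\eta^{-11}\}\;.$$
  If the instance is $\eta$-regular and~$v\le\alpha<v_M$,
  then~\eqref{kkt} has a solution with~$z\in Q_\alpha$.
  By~\eqref{eq_reg}, no such solution has~$\|\lambda\|_1\le M$. We can
  apply Lemma~\ref{lem_key} with~$L=S=\eta^{-14}$,
  as~$\E\max_{Q_\alpha}\|s(z)\|\le2N^2\eta^{-11}$. So the probability of
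  being $\eta$-regular with~$v\le\alpha<v_M$
  is~$O(\eta^{-30}\ln M/M)=O(\eta^{16})$. Together with
  Lemma~\ref{lem_reg}, this shows~(a).

  If an $\eta$-regular instance has~$v_M>v+\eta$,
  then~$|v|\le\eta^{-14}$, and~$v\le\alpha<v_M$ holds for one of
  the~$O(\eta^{-15})$ integer multiples~$\alpha$ of~$\eta$
  with~$|\alpha|\le\eta^{-14}+\eta$. A union bound shows~(b).
\end{proof}
Note that the error in~(b) only concerns the leader's objective. Every
solution of~\eqref{mip} satisfies all constraints exactly and contains
an exactly optimal response of the follower.

\section{Subexponential bilevel-correct bounds}\label{sec_exact}

We now assume~$B=0$ and aim at~$v_M=v$. The plan is to show that the
nearly optimal solution given by Theorem~\ref{theo_poly} is so close to
the optimal one that the latter can use the same multiplier. For this,
the positive slacks of the optimal solution must be bounded away from
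zero, which is the main difficulty.

We start with a continuous analogue of the isolation arguments
in~\cite{mulmuley,beier}. Let~$\beta:=\eta^{20}$
and~$\gamma:=\eta^{26}$, and let~$v_j^\pm$ be the optimal value
of~\eqref{blp} after adding~$\pm\beta$ to~$f_j$.

\begin{lemma}\label{lem_iso}
  With probability~$1-O(\eta)$, every feasible solution~$z$ of a random
  instance with~$f^\top z\le v+\gamma$ satisfies
  $|z_j-(v_j^+-v)/\beta|\le2\eta^6$ for all~$j$.
\end{lemma}
\begin{proof}
  Fix the lower level data. By Lemma~\ref{lem_reg}, we may assume that
  the feasible set is contained in~$[-\eta^{-11},\eta^{-11}]^{n+m}$, and
  there is nothing to show if it is empty.
  From~$v_j^\pm\le v+\gamma\pm\beta z_j$ we obtain
  $$(v_j^+-v)/\beta-\eta^6\le z_j\le(v-v_j^-)/\beta+\eta^6\;.$$
  As a function of~$f_j$, the value~$v$ is concave with Lipschitz
  constant~$\eta^{-11}$. Hence the
  difference~$D_j:=(2v-v_j^+-v_j^-)/\beta$ of the two quotients is
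  non-negative, and its integral over~$f_j\in\R$ is at
  most~$2\beta\eta^{-11}$. It follows
  that~$\E\sum_jD_j\le2\eta^9N/\sigma\le2\eta^8$. By Markov's inequality,
  all~$D_j$ are at most~$\eta^6$ with probability at least~$1-2\eta^2$.
\end{proof}
In particular, a random instance is almost surely infeasible or has a
unique optimal solution, which we denote by~$z^*$. We next show that
the slacks of~$z^*$ can be predicted without knowing~$h$ precisely. By
Lemma~\ref{lem_iso}, it suffices to predict optimal values. A small
change of~$h$ may change the follower's response drastically, but we
can prevent the change from hurting the leader by adding a small
multiple of~$d$ to~$q$. This is a classical device for breaking
ties~\cite{bialas}, which Theorem~\ref{theo_poly} makes quantitative.

\begin{lemma}\label{lem_pred}
  There is an absolute constant~$C\ge3$ such that the following holds
  for~$\eps:=\eta^C$. Let~$\I'$ be a random instance, let~$u$ be
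  independent of~$\I'$ and uniform on~$[0,\eps]^r$, and let~$\I$ arise
  from~$\I'$ by adding~$u$ to the lower level right hand side. Then
  there exists~$\hat s\in\R^r$, depending only on~$\I'$, such that with
  probability~$1-O(\eta)$ the instance~$\I$ is infeasible or
  satisfies~$\|s(z^*)-\hat s\|_\infty\le\eta/2$.
\end{lemma}
\begin{proof}
  Set~$\xi:=\eta^{43}$, $\theta:=\xi\eta$, and~$\eps:=\xi^{50}$.
  Let~$\I''$ arise from~$\I'$ by replacing~$q$ with~$q+\theta d$.
  Conditioning on~$u$ and on~$d$, respectively, shows that the
  distributions of~$\I$ and~$\I''$ have total variation distance at
  most~$\eps\sqrt r/\sigma\le\xi$ and~$\theta\,\E\|d\|/\sigma\le\xi$ from
  that of~$\I'$. We denote the right hand side of~$\I$ by~$h$, so that
  the one of~$\I'$ and~$\I''$ is~$h-u$.

  We claim that~$v(\I'')\le v(\I)+2\xi$ with probability~$1-O(\xi)$.
  This is trivial if~$\I$ is infeasible. Otherwise, by
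  Theorem~\ref{theo_poly}(b) with~$\xi$ in place of~$\eta$, we may assume
  that~$\I$ has a feasible solution~$(x,y)$ of value at most~$v(\I)+\xi$
  with a multiplier~$\lambda\le\xi^{-47}\one$. In particular, $q$ lies
  in the cone generated by the rows of~$W$. We may assume
  that~$q+\theta d$ lies in this cone as well. Indeed, given~$W$, $d$,
  and the component of~$q$ orthogonal to~$d$, the event that the cone
  contains~$q$ but not~$q+\theta d$ confines the remaining component to
  an interval of length~$\theta\|d\|$, so it has probability at
  most~$\xi$.

  For the decision~$x$, the lower level problem of~$\I''$ is now dual
  feasible, and~$y$ is feasible for it. So it has an optimal
  solution~$y''$. We have
  $$q^\top y''=\lambda^\top Wy''\ge\lambda^\top(h-u-Tx)=q^\top y-\lambda^\top u\ge q^\top y-\theta\xi\;,$$
  since~$\lambda^\top u\le r\xi^3\le\theta\xi$. Together
  with~$(q+\theta d)^\top y''\le(q+\theta d)^\top y$, this
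  implies~$d^\top y''\le d^\top y+\xi$. As~$B=0$, the pair~$(x,y'')$ is
  feasible for~$\I''$, which proves the claim.

  Let~$\bar v$ denote the optimal value truncated
  to~$[-\eta^{-15},\eta^{-15}]$. Define~$F(\I'):=\bar v(\I'')$
  and~$D:=F(\I')-\bar v(\I)$. The claim
  gives~$\E\max\{D,0\}=O(\eta^{-15}\xi)$, and the bounds on the total
  variation distance give~$|\E D|=O(\eta^{-15}\xi)$.
  Hence~$\E|D|=O(\eta^{28})$ and
  \begin{equation}\label{eq_pred}
    \Pr\big[\,|F(\I')-\bar v(\I)|>\gamma\,\big]=O(\eta^2)\;.
  \end{equation}
  Let~$\I_j'$ and~$\I_j$ arise from~$\I'$ and~$\I$ by adding~$\beta$
  to~$f_j$. This translation changes probabilities by at
  most~$\beta/\sigma$, so that~\eqref{eq_pred} also holds for~$\I'_j$
  and~$\I_j$. With probability~$1-O(\eta)$, none of these at most~$N$
  events occurs, and~$\I$ is $\eta$-regular and satisfies the conclusion
  of Lemma~\ref{lem_iso}. If~$\I$ is feasible, the truncation then
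  affects neither~$v(\I)$ nor~$v(\I_j)$, so
  that~$\hat z_j:=(F(\I_j')-F(\I'))/\beta$
  satisfies~$|\hat z_j-z_j^*|\le4\eta^6$. For the slack vector~$\hat s$
  of~$\hat z$ in~$\I'$, we
  obtain~$\|s(z^*)-\hat s\|_\infty\le4\eta^3+\eps\le\eta/2$.
\end{proof}

Let~$\nu(\eta)$ be the number of indices~$i$
with~$0<s_i(z^*)\le\eta$, where~$\nu(\eta):=0$ for infeasible instances.
If~$\nu(\eta)$ is small, the prediction leaves few candidates for the
set of active constraints. A union bound over these candidates then
shows that~$\nu$ is much smaller on a finer scale.

\begin{lemma}\label{lem_count}
  For all integers~$k\ge0$ and~$k'\ge1$, a random instance satisfies
  $$\Pr\big[\nu(\eta)\le k\text{ and }\nu(\eta^{2C})\ge k'\big]\le O(\eta)+N^{k+k'}\eta^{Ck'}\;.$$
\end{lemma}
\begin{proof}
  At the expense of~$O(\eta)$, we may consider the instance~$\I$ of
  Lemma~\ref{lem_pred}. Let~$I^*:=\{i\mid s_i(z^*)=0\}$
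  and~$\hat I:=\{i\mid\hat s_i\le\eta/2\}$.
  If~$\|s(z^*)-\hat s\|_\infty\le\eta/2$ and~$\nu(\eta)\le k$, then~$I^*$
  arises from~$\hat I$ by deleting at most~$k$ elements. So~$I^*$ belongs
  to a list of at most~$N^k$ sets that depends only on~$\I'$.

  For an index set~$I$, let~$z^I$ be the optimal solution of
  \begin{equation}\label{eq_face}
    \min\;\{f^\top z\mid Ax\le a,~s_i(z)=0\text{ for }i\in I\}\;,
  \end{equation}
  whenever it exists and is unique. For~$I=I^*$, every feasible
  solution of~\eqref{eq_face} close enough to~$z^*$ is feasible
  for~\eqref{blp}, with the same multiplier as~$z^*$. Since~$z^*$ is the
  unique optimal solution of~\eqref{blp}, convexity
  implies~$z^{I^*}=z^*$.

  Now fix~$\I'$, a set~$I$ from the list, and a set~$J$ of~$k'$ indices
  outside~$I$. The point~$z^I$ is determined by the~$u_i$ with~$i\in I$.
  Given these, the slacks~$s_i(z^I)$ for~$i\in J$ are independent and
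  uniform on intervals of length~$\eta^C$. So they all belong
  to~$(0,\eta^{2C}]$ with probability at most~$\eta^{Ck'}$. There are at
  most~$N^{k+k'}$ choices of~$(I,J)$.
\end{proof}

\begin{theorem}\label{theo_exact}
  There is an absolute constant~$C'$ such that, for a random instance
  with~$B=0$, every~$M$ with
  $$\log_2M\ge2^{\,C'(1+\sqrt{\log_2r})}\,\log_2(1/\eta)$$
  is bilevel-correct with probability~$1-O(\eta)$.
\end{theorem}
\begin{proof}
  Define~$\eta_0:=\eta$ and~$k_0:=r$, and recursively
  $$\eta_{j+1}:=\eta_j^{2C},\qquad k_{j+1}:=\lfloor k_j/2^j\rfloor\;.$$
  Then~$N^{2^j}\le1/\eta_j$. For~$k':=k_{j+1}+1$, we
  have~$k_j+k'\le2^{j+1}k'$ and hence~$N^{k_j+k'}\le\eta_j^{-2k'}$.
  As~$C\ge3$, Lemma~\ref{lem_count} yields
  $$\Pr\big[\nu(\eta_j)\le k_j\text{ and }\nu(\eta_{j+1})>k_{j+1}\big]=O(\eta_j)\;.$$
  Clearly~$\nu(\eta_0)\le k_0$ and~$\sum_j\eta_j=O(\eta)$.
  For~$t:=\lceil\sqrt{2\log_2r}\,\rceil+2$, we
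  have~$k_t\le r\,2^{-t(t-1)/2}<1$. So~$\nu(\eta_t)=0$ with
  probability~$1-O(\eta)$.

  Choose~$C'$ such that the assumption
  implies~$M\ge(\eta_t^{26})^{-47}$. This is possible
  because~$\log_2(1/\eta_t)=(2C)^t\log_2(1/\eta)$. With
  probability~$1-O(\eta)$, we have~$\nu(\eta_t)=0$, the conclusions of
  Lemmas~\ref{lem_reg} and~\ref{lem_iso} hold for~$\eta_t$,
  and~$v_M\le v+\eta_t^{26}$ by Theorem~\ref{theo_poly}(b). If the
  instance is infeasible, then~$v_M=v$. Otherwise,
  let~$(z,\lambda,\zeta)$ be optimal for~\eqref{mip}.
  Lemma~\ref{lem_iso} applies to both~$z$ and~$z^*$, so that
  $$\|z-z^*\|_\infty\le4\eta_t^6\quad\text{and}\quad\|s(z)-s(z^*)\|_\infty\le4\eta_t^3<\eta_t\;.$$
  Whenever~$\zeta_i=1$, we have~$s_i(z)=0$, hence~$s_i(z^*)<\eta_t$, and
  thus~$s_i(z^*)=0$. Moreover, $s(z^*)\le M\one$ by~\eqref{eq_reg}.
  Therefore~$(z^*,\lambda,\zeta)$ is feasible for~\eqref{mip},
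  and~$v_M=v$.
\end{proof}
The bounds in Theorems~\ref{theo_poly} and~\ref{theo_exact} depend only
on the dimensions, on~$\sigma$, and on the tolerated failure
probability. They can thus be chosen without looking at the data.

\section{Persistence of exponential bounds}\label{sec_exp}

We finally show that the leader can indeed reach exponentially
ill-conditioned bases after the perturbation. Both of our examples rely
on a second moment computation of the kind used for random partition
problems~\cite{karmarkar}. In this section, asymptotic notation refers
to~$p\to\infty$ and is uniform in all indices.

\begin{lemma}\label{lem_second}
  Let~$\hat\omega^b$, for~$b\in\{-1,1\}^p$, be unit vectors such that
  $$(\hat\omega^b)^\top\hat\omega^{b'}\ge-o(1)\quad\text{and}\quad
  \|\hat\omega^b-\hat\omega^{b'}\|^2\ge(2-o(1))\,k/p$$
  whenever~$b$ and~$b'$ differ in~$k$ entries, and let~$g$ be a standard
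  Gaussian vector. With probability at least~$1/\sqrt2-o(1)$, some~$b$
  satisfies~$0<g^\top\hat\omega^b<p\,2^{-p}$.
\end{lemma}
\begin{proof}
  The number~$Z$ of such~$b$ has
  expectation~$(1-o(1))\,p/\sqrt{2\pi}$. For~$k\ge1$, the
  correlation~$\varrho$ of~$g^\top\hat\omega^b$
  and~$g^\top\hat\omega^{b'}$
  satisfies~$1-\varrho^2=(1+\varrho)(1-\varrho)\ge(1-o(1))k/p$. So their
  joint density is at most~$(1+o(1))\sqrt{p/k}/(2\pi)$, and
  $$\E[Z^2]\le\E Z+(1+o(1))\frac{p^2}{2\pi}\sum_{k=1}^p2^{-p}\binom pk\sqrt{p/k}\;.$$
  The sum tends to~$\sqrt2$ by Hoeffding's inequality. Now
  use~$\Pr[Z>0]\ge(\E Z)^2/\E[Z^2]$.
\end{proof}

\begin{theorem}\label{theo_all}
  For all large~$p$ and all~$0<\sigma\le p^{-3}$, there is a random
  instance with~$B=0$ and~$N=O(p)$ that, with probability at
  least~$2/3$, has a feasible solution which is cut off by~\eqref{mip}
  for all~$M\le2^p$.
\end{theorem}
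\begin{proof}
  Let~$m=p+1$ and~$n=r=2p+1$, with upper level
  constraints~$x\in[-1,1]^n$. The means of~$T$, $h$, and~$q$ are the
  identity matrix, $0$, and~$e_m$. Row~$0$ of~$W$ has
  mean~$-(e_1+\dots+e_p)^\top$, and for~$i=1,\dots,p$ there are two
  rows~$(i,1)$ and~$(i,-1)$ with mean~$e_i^\top$. With
  probability~$1-o(1)$, all entries are within~$p^{-2}$ of their means.
  Fix such values for all data except the last column of~$W$, which
  is~$\sigma g$ for a standard Gaussian vector~$g$.

  For~$b\in\{-1,1\}^p$, let~$I_b$ consist of~$0$ and all~$(i,b_i)$.
  Among the vectors supported on~$I_b$, the first~$p$ equations
  of~$W^\top\lambda=q$ have the
  solutions~$\lambda=\lambda_0\omega^b+\psi^b$ with~$\lambda_0\in\R$,
  where the entries of~$\omega^b$ and~$\psi^b$ on~$I_b$ are~$1+O(1/p)$
  and~$O(p^{-2})$, respectively. If~$\|\sigma g\|_\infty\le p^{-2}$, the
  last equation reads
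  $$\lambda_0\,\sigma g^\top\omega^b=q_m-\sigma g^\top\psi^b=1+o(1)\;.$$
  The vectors~$\omega^b/\|\omega^b\|$ have entries~$(1+o(1))/\sqrt p$
  on~$I_b$ and vanish elsewhere, so that Lemma~\ref{lem_second} applies.
  With total probability at least~$2/3$, all entries are thus
  within~$p^{-2}$ of their means and some~$b$
  satisfies~$0<\sigma g^\top\omega^b\le2p^{-3/2}2^{-p}$.
  Then~$W^\top\lambda=q$ has a unique solution supported on~$I_b$, and
  this solution is non-negative with~$\lambda_0>2^p$.

  Let~$\bar s$ be zero on~$I_b$ and~$1/2$ elsewhere, and
  set~$x:=T^{-1}(h+\bar s)$ and~$y:=0$.
  Then~$\|x\|_\infty\le1/2+o(1)$ and~$s(z)=\bar s$. So~$z$ is feasible,
  and~$\lambda$ is its only multiplier.
\end{proof}
For~$\sigma=p^{-3}$, Theorem~\ref{theo_exact} shows that~$p^{o(1)}$
bits suffice for a bilevel-correct~$M$ in these instances, with high
probability. Any method that preserves the multipliers for all
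decisions of the leader, such as the criteria of~\cite{kleinert} or the
dual bound of~\cite{buchheim}, needs more than~$p$ bits with
probability at least~$2/3$.

If~$x$ is unbounded, the leader can profit from ill-conditioning. With
unperturbed upper level constraints, it would be trivial to enforce
large values of~$x$. In the following example we therefore perturb
\emph{all} coefficients, including zeros and those of the upper level
equations:
\begin{equation}\label{eq_ex}
\begin{array}{ll}
  \min & -x_0\\
  \textnormal{~s.t.} & y_i-x_0=0\quad(i=1,\dots,p),\qquad 0^\top z=1\\
  & y\in\text{argmin}\;\{\one^\top\bar y\mid\bar y_i-x_i\ge0,~\bar y_i+x_i\ge0~~(i=1,\dots,p)\}\;.
\end{array}
\end{equation}

\begin{theorem}\label{theo_unb}
  Let~$p$ be large, and add independent centered Gaussians with
  standard deviation $0<\sigma\le p^{-3}$ to all coefficients
  of~\eqref{eq_ex}. With probability at least~$2/3$, the resulting
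  problem has an optimal solution and no~$M\le2^p$ is bilevel-correct.
\end{theorem}
\begin{proof}
  Almost surely, $q$ is not spanned by fewer than~$p$ rows of~$W$, so
  that every feasible solution has at least~$p$ active lower level
  constraints. Almost surely, any~$p$ of these constraints together
  with the~$p+1$ upper level equations determine~$z\in\R^{2p+1}$. Hence
  the feasible set is finite.

  As before, we may assume that all perturbations are at most~$p^{-2}$,
  and we fix all data except the left hand side~$\sigma g^\top z$ of the
  last equation. For~$b\in\{-1,1\}^p$, consider the perturbed versions
  of the constraints~$y_i-b_ix_i\ge0$. They support a solution
  of~$W^\top\lambda=q$ with entries~$1+o(1)>0$. The points at which they
  are active and the first~$p$ upper level equations hold
  are~$z=x_0\omega^b+\psi^b$ with~$x_0\in\R$, where
  $$\|\omega^b-(1,b,\one)\|_\infty=O(1/p)\quad\text{and}\quad\|\psi^b\|_\infty=O(p^{-2})\;.$$
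  The last equation becomes~$x_0\,\sigma g^\top\omega^b=1+o(1)$.
  Since~$\|\omega^b\|^2=(2+o(1))p$, Lemma~\ref{lem_second} applies to the
  vectors~$\omega^b/\|\omega^b\|$. With total probability at least~$2/3$,
  some~$b$ thus yields~$x_0\ge p\,2^p$. The remaining lower level
  constraints then have slack~$(2+o(1))x_0>0$. So this point is
  feasible, with value~$-(1+o(1))x_0$.

  Consequently an optimal solution exists. As~$\|f\|_1=1+o(1)$, every
  optimal solution~$z$ satisfies~$\|z\|_\infty\ge(1-o(1))\,p\,2^p$. Up to
  errors of~$O(\|z\|_\infty/p)$, its slacks are~$y_i\pm x_i$, and~$x_0$
  equals~$y_1$. Hence~$\|s(z)\|_\infty\ge(1-o(1))\|z\|_\infty>2^p$.
\end{proof}
The last step shows more generally that all solutions of~\eqref{mip}
with~$M\le2^p$ have~$\|z\|_\infty=O(2^p)$. So the error~$v_M-v$ is itself
exponential, in contrast to Theorem~\ref{theo_poly}(b). In view
of~\cite{dunagan}, this example exhibits exponential values that are
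really caused by the bilevel structure.

\begin{remark}
  Our results concern the size of~$M$ for the perturbed instance. They
  neither bound the time needed to solve~\eqref{mip} nor relate the
  perturbed optimum to the unperturbed one. Moreover, the model
  destroys sparsity, a known limitation of smoothed
  analysis~\cite{bach}. It would not suffice to perturb only the
  non-zero entries: if the follower minimizes~$y_m$ subject
  to~$y_1\ge0$ and~$y_{i+1}/2-y_i\ge0$ for~$i<m$, then the unique
  multiplier has an entry~$2^{m-1}$, and this entry stays exponential
  under small perturbations of that kind. We leave open whether the
  exponent of~$1/\eta$ in Theorem~\ref{theo_exact} can be made constant,
  and whether that theorem extends to coupling constraints. The
  assumption~$B=0$ is essential only in Lemma~\ref{lem_pred}, where the
  modified response~$y''$ must remain feasible for the leader.
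\end{remark}

\end{document}
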